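\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\p{\mathbb{P}}
\def\R{\mathbb{R}}
\def\d{\,\mathrm{d}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\GC}{\mathrm{GC}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\osc}{\mathrm{osc}}
\DeclareMathOperator{\im}{Im}

\title{Higher-order Gini indices and top shares:\\ Sharp worst-case bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately higher-order Gini coefficients identify the share of the richest fraction $p\le 1/4$ of a population, in the worst case over nonnegative distributions with a finite positive mean. Suppose that at most $\ell$ coefficients, of orders at most $n$ fixed in advance, are reported to precision $\delta\le 1/e$. For the best choice of orders, the remaining uncertainty is, up to absolute constants,
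$$p+\min\Big\{1,\ \frac1M+\frac1{\sqrt{pnM}}\Big\},\qquad M=\min\{n,\ \ell,\ \log(1/\delta)\}.$$
This rate is attained by a single index that satisfies all twelve Gini axioms of Han, Wang and Wu. Negative weights are essential: no convex combination of higher-order Gini coefficients approximates such a top share uniformly to better than an absolute constant. When all orders are reported and $\delta\downarrow0$, we find the exact asymptotic uncertainty about the difference between the top and bottom shares.
\end{abstract}

\noindent\textbf{Keywords}: Gini coefficient, top shares, inequality measurement, Choquet integrals, exponential sums

\section{Introduction}

The Gini coefficient and the shares of top groups are two standard summaries of inequality, and they can rank the same countries differently. To make the former more responsive to the tails, one can replace the two draws in its definition by $k$ draws. For iid copies $X_1,\dots,X_k$ of a wealth or income variable $X$, the $k$-th order Gini deviation and Gini coefficient are
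$$\GD_k(X)=\frac1k\,\E\Big[\max_{i\le k}X_i-\min_{i\le k}X_i\Big],\qquad \GC_k(X)=\frac{\GD_k(X)}{\E[X]}.$$
The coefficient $\GC_k$ is due to \cite{GR24}. \cite{HWW25} characterized the linear combinations of the $\GD_k$ by four axioms, and showed that the convex combinations satisfy a list of twelve \emph{Gini axioms}. In data, they found that higher orders reflect differences in top 1\% and top 10\% shares that $\GC_2$ misses. They reported the orders $2,5,10,20$ and recommended order $10$.

We ask how far this link with top shares can be strengthened. It is not exact: Example \ref{ex:cheb} gives two populations with identical $\GC_2,\dots,\GC_{11}$ and top 1\% shares of 13.1\% and 7.7\%. There are three natural remedies.
\begin{enumerate}
\item Raise the largest order $n$.
\item Report a larger number $\ell$ of coefficients, with well-chosen orders.
\item Report them to a finer precision $\delta$.
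\end{enumerate}
Theorem \ref{th:main} determines what these remedies achieve together. Let $p\le1/4$ and $\delta\le 1/e$. For the best orders fixed in advance, the largest difference in top $p$ shares between two populations with matching reports is of order
\begin{equation}\label{eq:rate}
p+r(p,n,M),\qquad\text{where}\quad r(p,n,M)=\min\Big\{1,\ \frac1M+\frac1{\sqrt{pnM}}\Big\}
\end{equation}
and $M=\min\{n,\ell,\log(1/\delta)\}$. Thus one more coefficient helps only if it comes with a fixed number of extra digits in all of them. With a fixed number of coefficients or digits, orders up to $n$ cannot resolve groups much smaller than $1/n$. With enough of both they reach groups of size $1/n^2$, and no further.

The result also bears on the axioms. Remark 1 of \cite{HWW25} observes that the Gini axioms allow negative weights, as in $2\GD_2-\GD_4$. Theorem \ref{th:index} shows that this freedom is necessary and sufficient for tracking top shares at the rate \eqref{eq:rate}. A small uniform error $\epsilon$ requires at least of order $1/\epsilon$ sign changes in the weights, and their total size must be exponential in $1/\epsilon$. Yet the rate is attained without giving up any axiom.

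The closest results on inequality indices concern exact data. \cite{A00} and \cite{KK02} showed that infinite sequences of one-sided generalized Gini indices determine the Lorenz curve, and the former proposed using the first few as a summary. \cite{M73} bounded distribution functions by expected order statistics, \cite{P17} characterized sequences of expected ranges, and \cite{A11} related $\GC_2$ to top shares. Logarithmic stability in the moment problem appears in \cite{T87}. When all of $\GC_2,\dots,\GC_n$ are known exactly, our problem is dual to polynomial approximation of a function with a corner, and the term $1/(n\sqrt p)$ is what classical approximation theory suggests. Our contribution is the joint law \eqref{eq:rate}, whose lower bound covers every set of orders, its attainment within the Gini axioms, and the exact constant in Theorem \ref{th:const}. We know of no earlier results of this kind.

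Several tools are borrowed. The duality is standard in optimal recovery (\cite{D94}), and the construction uses the kernel of \cite{NS64}. Converting a bound on coefficients into a bound in the complex plane is familiar from population recovery (\cite{MS13}). The main step in the lower bound, Lemma \ref{lem:growth}, is related to the inequalities of \cite{N76} and \cite{BE96} for exponential sums with few terms, and uses Blaschke factors as Newman did. Those inequalities do not apply directly, because the two tails in $\GD_k$ produce many terms. We work with the number of sign changes instead.

Section \ref{sec:setting} gives the setting and two examples. Section \ref{sec:main} contains the main results, and Section \ref{sec:const} treats the case where all orders are reported. Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{sec:proofs}.

\section{Gini indices and top shares}\label{sec:setting}

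We work on an atomless probability space, on which $U$ is uniform on $(0,1)$. Let $L^1_+$ be the set of nonnegative random variables with a finite positive mean. For $X\in L^1_+$ and $p\in(0,1/4]$, the top share, the bottom share and the \emph{gap} are
$$T_p(X)=\frac{\int_{1-p}^1F_X^{-1}(u)\d u}{\E[X]},\qquad B_p(X)=\frac{\int_0^pF_X^{-1}(u)\d u}{\E[X]},\qquad D_p=T_p-B_p.$$
The gap is a rescaled inter-ES difference (\cite{BFWW22}). Note that $0\le B_p\le p$.

The functionals $\GC_k$ and $D_p$ have the form $\int_0^\infty h(\p(X>x))\d x/\E[X]$, with the respective distortion functions
$$h_k(s)=\frac{1-s^k-(1-s)^k}{k},\qquad d_p(s)=\min\{s,1-s,p\};$$
see Proposition 1 of \cite{HWW25} for the first. For weights $a=(a_2,\dots,a_n)$, write $\rho_a=\sum_ka_k\GD_k$, $h_a=\sum_ka_kh_k$ and $\|a\|_1=\sum_k|a_k|$. Sign changes in a sequence are counted after deleting zeros.

The Gini axioms for a functional $\rho$ on $L^1$ are the following: [A1] sample representability, meaning that $\rho(X)$ is the expectation of a fixed function of finitely many iid copies of $X$; [A2] $\rho(-X)=\rho(X)$; [A3] comonotonic additivity; [A4] uniform continuity in the supremum norm; [A5] $\rho\ge0$, with equality exactly at constants; [A6] location invariance; [A7] positive homogeneity; [A8] convexity; [A9] subadditivity; [A10] monotonicity in convex order; [A11] concavity under mixtures of distributions; and [A12] the range of $\rho/\E$ on $L^1_+$ is $[0,1)$.

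For a set of orders $\Lambda\subseteq\{2,3,\dots\}$ and $\delta\ge0$, define
$$W_p(\Lambda,\delta)=\sup\big\{|T_p(X)-T_p(Y)|:\ X,Y\in L^1_+,\ |\GC_k(X)-\GC_k(Y)|\le\delta\text{ for all }k\in\Lambda\big\}.$$
Define $V_p(\Lambda,\delta)$ in the same way with $D_p$ in place of $T_p$. Then $V_p\le1$ and $|W_p-V_p|\le p$.

\begin{example}[The cost of symmetry]\label{ex:sym}
Let $X=\mathbf 1_{\{U>p\}}/(1-p)$ and $Y=2-X$. Both have mean $1$, and $\GC_k(X)=\GC_k(Y)$ for all $k$. Since $T_p(X)=p/(1-p)$ and $T_p(Y)=2p$, we get $W_p(\Lambda,\delta)\ge2p/3$ for all $\Lambda$ and $\delta$.
\end{example}

\begin{example}[The cost of a bounded order]\label{ex:cheb}
Fix $m\ge1$, and let $w_0=p(1-p)$ and $w_j=w_0+(1/4-w_0)\sin^2(j\pi/(2m))$ for $j\le m$. Put $e_0=e_m=1/2$ and $e_j=1$ otherwise. The $w_j$ are Chebyshev extreme points, so $\sum_j(-1)^je_jQ(w_j)=0$ for every polynomial $Q$ of degree below $m$. Let $s_j\in[p,1/2]$ solve $s_j(1-s_j)=w_j$, and set
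$$Z_j=\frac{e_j}{w_j}\big((1-s_j)\mathbf 1_{\{U<s_j\}}+s_j\mathbf 1_{\{U<1-s_j\}}\big),\qquad X=\sum_{j\text{ even}}Z_j,\qquad Y=\sum_{j\text{ odd}}Z_j.$$
For $k\le2m+1$ we have $h_k(s)=wQ_k(w)$ with $w=s(1-s)$ and $\deg Q_k<m$. Hence $\E[Z_j]=2e_j$ and $\GD_k(Z_j)=e_jQ_k(w_j)$. By comonotonic additivity, $X$ and $Y$ have the same mean $m$ and the same $\GC_2,\dots,\GC_{2m+1}$. Their top shares are $(p/m)\sum_j e_j/w_j$, summed over even and odd $j$ respectively. For $m=5$, these round to 13.1\% and 7.7\% when $p=0.01$, and to 10.3\% and 1.0\% when $p=0.001$.
\end{example}

\section{The resolution of higher-order Gini indices}\label{sec:main}

In this section, $c$ and $C$ denote positive absolute constants, $r$ is given by \eqref{eq:rate}, and $\log(1/0)=\infty$.

\subsection{Order, number and precision}

\begin{theorem}\label{th:main}
Let $p\in(0,1/4]$ and $\delta\in[0,1/e]$, let $n\ge2$ and $\ell\ge1$ be integers, and put $M=\min\{n,\ell,\log(1/\delta)\}$.
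\begin{enumerate}[(i)]
\item Every $\Lambda\subseteq\{2,\dots,n\}$ with $|\Lambda|\le\ell$ satisfies
$$V_p(\Lambda,\delta)\ge c\,r(p,n,M),\qquad W_p(\Lambda,\delta)\ge c\,\big(p+r(p,n,M)\big).$$
\item There is an arithmetic progression $\Lambda\subseteq\{2,\dots,n\}$, depending on $p,n,M$, with $|\Lambda|\le\ell$ and
$$V_p(\Lambda,\delta)\le C\,r(p,n,M),\qquad W_p(\Lambda,\delta)\le p+C\,r(p,n,M).$$
\end{enumerate}
\end{theorem}

Suppose that the top share is wanted to a small accuracy $\epsilon\ge2p$. Up to absolute constants, the necessary and sufficient conditions are
$$M\gtrsim\frac1\epsilon\qquad\text{and}\qquad nM\gtrsim\frac1{p\epsilon^2}.$$
The two ends of this trade-off read as follows.
\begin{enumerate}
\item The shortest report has about $1/\epsilon$ coefficients with about $1/\epsilon$ digits each. It needs orders as large as $1/(p\epsilon)$, and larger orders do not shorten it.
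\item The lowest possible order is about $1/(\epsilon\sqrt p)$. At that order, a fixed proportion of all the coefficients must be reported, each with a number of digits proportional to $n$.
\end{enumerate}

\subsection{Optimal indices and the role of negative weights}

The next result concerns a single index. Its worst-case error as a proxy for the gap is
$$\err_p(a)=\sup_{X\in L^1_+}\Big|\sum_{k=2}^na_k\GC_k(X)-D_p(X)\Big|.$$

\begin{theorem}\label{th:index}
Let $p\in(0,1/4]$, $n\ge2$ and $M\ge1$.
\begin{enumerate}[(i)]
\item If $a=(a_2,\dots,a_n)$ has at most $M$ sign changes, or if $\|a\|_1\le e^M$, then $\err_p(a)\ge c\,r(p,n,M)$.
\item If $M\le n-1$ is an integer, there are weights $a=(a_2,\dots,a_n)$, supported in an arithmetic progression of length $M$, such that $\|a\|_1\le24^{M-1}$, $\err_p(a)\le C\,r(p,n,M)$, and $\rho_a$ satisfies {\rm[A1]--[A12]}.
\end{enumerate}
\end{theorem}

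The worst-case error as a proxy for $T_p$ is within $p$ of $\err_p(a)$, and it is at least $p/3$ by Example \ref{ex:sym}. Hence Theorem \ref{th:index} also holds for $T_p$, with $p+r$ in place of $r$. Convex combinations fall under (i) with $M=1$. Their error is therefore bounded below by an absolute constant, however many orders they use.

\begin{remark}\label{rem:all}
Giving up axioms does not improve the best rate for $n$ observations. If $\rho$ satisfies [A1] with $n$ copies, then $\sup_{X\in L^1_+}|\rho(X)/\E[X]-D_p(X)|\ge c\,r(p,n,n)$, which is of order $\min\{1,1/(n\sqrt p)\}$.
\end{remark}

\section{The exact cost of rounding}\label{sec:const}

Let $E_N$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $N$. We use two classical facts (\cite{B14}; see \cite{L07} for the second). First, $NE_N$ converges to \emph{Bernstein's constant} $\beta=0.2801\ldots$, so that $E_N\ge c_0/N$ for all $N\ge1$ and some $c_0>0$. Second,
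\begin{equation}\label{eq:beta}
\beta=\min\Big\{\sup_{x\in\R}\big||x|-\Phi(x)\big|:\ \Phi\text{ is entire of exponential type at most }1\Big\}.
\end{equation}

\begin{theorem}\label{th:const}
Let $\Lambda_\infty=\{2,3,\dots\}$ and fix $p\in(0,1/4]$. Then
$$\lim_{\delta\downarrow0}\ \log(1/\delta)\,V_p(\Lambda_\infty,\delta)=\frac{\pi\beta}{2}\cdot\frac{1-p}{\sqrt{1-p+p^2}}.$$
\end{theorem}

The full sequence of exact coefficients thus determines the gap, but asymptotically each halving of the uncertainty doubles the number of digits required. For small $p$ the limit is close to $0.44$. Its dependence on $p$ comes from the conformal map of the lens $\{s\in\mathbb C:|s|<1,\ |1-s|<1\}$, on which the functions $h_k$ are uniformly bounded.

\section{Conclusion}\label{sec:concl}

For $p\le1/4$ and orders fixed in advance, we determined up to absolute constants the worst-case information about the top $p$ share in higher-order Gini coefficients. The Gini axioms allow the optimal rate, whereas convex combinations have an error bounded away from zero. The lower bounds range over all of $L^1_+$, so they do not preclude a closer relation within a parametric family or a given data set. We have not treated orders chosen after some coefficients have been seen.

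\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Three lemmas}

Put $f(s)=d_p(s)/s$ and $g_k(s)=h_k(s)/s$. These functions extend continuously to $[0,1]$, take values in $[0,1]$, equal $1$ at $0$, and vanish at $1$.

For $X\in L^1_+$, let $\mu$ be the image of the probability measure $\p(X>x)\d x/\E[X]$ on $[0,\infty)$ under $x\mapsto\p(X>x)$. Then
\begin{equation}\label{eq:mix}
D_p(X)=\int f\d\mu,\qquad\GC_k(X)=\int g_k\d\mu.
\end{equation}
Conversely, for every probability measure $\mu$ on $(0,1]$, the variable $X=\int s^{-1}\mathbf 1_{\{U<s\}}\,\mu(\mathrm ds)$ satisfies \eqref{eq:mix}. In particular,
\begin{equation}\label{eq:err}
\err_p(a)=\sup_{0<s\le1}|h_a(s)-d_p(s)|/s.
\end{equation}
Write $\osc$ for the supremum minus the infimum of a function on $(0,1]$.

\begin{lemma}\label{lem:dual}
For finite $\Lambda$ and $\delta\ge0$,
$$V_p(\Lambda,\delta)=\min_{a\in\R^\Lambda}\Big\{\osc\Big(f-\sum_ka_kg_k\Big)+\delta\|a\|_1\Big\}.$$
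The oscillation lies between $\err_p(a)$ and $2\,\err_p(a)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of points $((\int g_k\d\sigma)_{k\in\Lambda},\int f\d\sigma)$, where $\sigma$ is a difference of two probability measures on $(0,1]$. It is bounded, convex and symmetric about the origin. The function $v(u)=\sup\{t:(u,t)\in\mathcal K\}$ is concave, and $V_p(\Lambda,\delta)=\sup_{\|u\|_\infty\le\delta}v(u)$. By symmetry, the origin is in the relative interior of both the domain of $v$ and the box $\{\|u\|_\infty\le\delta\}$. Fenchel's duality theorem (\citet[Theorem 31.1]{R70}) gives
$$V_p(\Lambda,\delta)=\min_a\Big\{\sup_u\,(v(u)-a\cdot u)+\delta\|a\|_1\Big\},$$
and the inner supremum is the stated oscillation. The last claim holds because $f-\sum_ka_kg_k$ vanishes at $1$.
\end{proof}

\begin{lemma}\label{lem:sign}
If $a=(a_2,\dots,a_n)$ has $\nu$ sign changes, then
$$h_a(s)=s(1-s)\sum_{j=0}^n\gamma_j(1-2s)^j,$$
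where $(\gamma_j)$ has at most $\nu+1$ sign changes and $\sum_j|\gamma_j|\le\|a\|_1$.
\end{lemma}

\begin{proof}
Let $A(u)=\sum_ka_ku^k/k$ and $x=1-2s$. Then
$$h_a(s)=A(1)-A(s)-A(1-s)=A(1)-2\sum_{j\ge0}\frac{A^{(2j)}(1/2)}{4^j(2j)!}\,x^{2j}=:\sum_{j\ge0}b_jx^{2j}.$$
By the Budan--Fourier theorem, the number of sign changes of $(A^{(j)}(u))_{j\ge0}$ is nonincreasing in $u$. It equals $\nu$ at $u=0$, so it is at most $\nu$ at $u=1/2$. Passing to a subsequence adds no sign change, and altering the first term adds at most one. Thus $(b_j)$ has at most $\nu+1$ sign changes. Since $s(1-s)=(1-x^2)/4$, we have $\gamma_{2j}=4(b_0+\dots+b_j)$ and $\gamma_{2j+1}=0$. Taking partial sums adds no sign change.

For a single $h_k$, we have $b_j\le0$ for $j\ge1$ and $\sum_jb_j=0$. Hence $\gamma_j\ge0$, and $\sum_j\gamma_j=h_k'(0)=1$. The norm bound follows by linearity.
\end{proof}

\begin{lemma}\label{lem:growth}
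Let $g(z)=\sum_{j=0}^n\gamma_je^{-jz}$ have real coefficients and satisfy $|g|\le1$ on $[0,\infty)$, and let $M\ge1$. Suppose that $(\gamma_j)$ has at most $M$ sign changes, or that $\sum_j|\gamma_j|\le e^M$. Then, for every $\tau>0$ and complex $z$ with $|z-\tau|\le\tau/2$,
$$|g(z)|\le\exp\big(10\min\{M,\sqrt{Mn\tau}\}\big).$$
\end{lemma}

\begin{proof}
\underline{Step 1.} Let $R_g(\zeta)=\sum_j\gamma_j/(\zeta-j)$ and $\Omega=\{\zeta\ne0:\mathrm{dist}(\zeta,[0,n])\ge|\zeta|/2\}$. We claim that
\begin{equation}\label{eq:res}
|\zeta R_g(\zeta)|\le K:=2\cdot17^M,\qquad\zeta\in\Omega.
\end{equation}
On $\Omega$ we have $|\zeta R_g(\zeta)|\le2\sum_j|\gamma_j|$, which settles the second case. For the first case, let $\|\cdot\|$ be the supremum norm on $[0,\infty)$. We show by induction on the number $\nu$ of sign changes that $|\zeta R_g(\zeta)|\le2\cdot17^\nu\|g\|$ on $\Omega$.

If $\nu=0$, then $\sum_j|\gamma_j|=|g(0)|\le\|g\|$. If $\nu\ge1$, choose a noninteger $\lambda\in(0,n)$ between the indices of two successive nonzero coefficients of opposite signs. Set
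$$\tilde g(t)=g(t)-2\lambda\int_0^\infty e^{-\lambda u}g(t+u)\d u=\sum_j\gamma_j\,\frac{j-\lambda}{j+\lambda}\,e^{-jt}.$$
Its coefficients have $\nu-1$ sign changes, and $\|\tilde g\|\le3\|g\|$. Comparing term by term,
$$(\zeta-\lambda)R_g(\zeta)-(\zeta+\lambda)R_{\tilde g}(\zeta)=\sum_j\frac{2\lambda\gamma_j}{j+\lambda}=2\lambda\int_0^\infty e^{-\lambda u}g(u)\d u.$$
On $\Omega$ we have $|\zeta|\le2|\zeta-\lambda|$, and hence $|\zeta+\lambda|\le5|\zeta-\lambda|$. Therefore
$$|\zeta R_g(\zeta)|\le5|\zeta R_{\tilde g}(\zeta)|+4\|g\|\le(30\cdot17^{\nu-1}+4)\|g\|\le2\cdot17^\nu\|g\|.$$

\underline{Step 2.} The function $\zeta R_g(\zeta)$ is regular at $0$ and bounded at infinity. For $|\arg z|\le\pi/6$, the residue theorem gives
$$g'(z)=-\frac1{2\pi i}\int\zeta R_g(\zeta)e^{-\zeta z}\d\zeta,$$
where the integral is over the boundary of the sector $|\arg\zeta|\le\pi/4$. Both rays lie in $\Omega$, so $|g'(z)|\le K/(\pi|z|\cos(5\pi/12))\le2K/|z|$. The disc $|z-\tau|\le\tau/2$ lies in $\{|\arg z|\le\pi/6,\ |z|\ge\tau/2\}$. On it, therefore, $|g|\le1+2K\le e^{5M}$. This proves the lemma if $n\tau\ge M/4$.

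\underline{Step 3.} Suppose that $n\tau<M/4$. Integrating $R_g(\zeta)e^{-\zeta z}$ over the circle $|\zeta|=2n$, which lies in $\Omega$, gives $|g(z)|\le Ke^{2n|z|}$ for all $z$. Hence $G(u)=g(Mu^2/n)$ is bounded by $e^{6M}$ on the unit disc and by $1$ on $[-1,1]$. In either half-disc, the harmonic measure of the semicircle at $u$ is
$$\frac2\pi\Big|\arg\frac{1+u}{1-u}\Big|\le\frac4\pi|u|.$$
The two-constants theorem gives $\log|G(u)|\le8M|u|$. For $|z|\le3\tau/2$, take $u^2=nz/M$. Then $|u|<1$ and $\log|g(z)|\le10\sqrt{Mn\tau}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{th:index}(i)]
Let $\epsilon=\err_p(a)$. We may assume $\epsilon\le1$. Define
$$g(z)=\frac{h_a(s)}{4s(1-s)},\qquad 1-2s=e^{-z}.$$
Real $z\ge0$ corresponds to $s\in[0,1/2)$, where $|h_a(s)|\le2s$ by \eqref{eq:err}. Thus $|g|\le1$ on $[0,\infty)$. By Lemma \ref{lem:sign}, Lemma \ref{lem:growth} applies with $2M$ in place of $M$.

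Take $\tau=-\log(1-2p)\in[2p,3p]$. On the complex disc $|s-p|\le p/8$ we have $|\mathrm dz/\mathrm ds|=2/|1-2s|\le8$, so $|z-\tau|\le p\le\tau/2$. With $\omega=\min\{M,\sqrt{pnM}\}$, it follows that $|h_a|\le5pe^{25\omega}$ on this disc. By Cauchy's estimates, the Taylor polynomial of $h_a$ of degree $N$ at $p$ is within $5pe^{25\omega}2^{-N}$ of $h_a$ on the interval $|s-p|\le p/16$.

On that interval, $d_p(s)=(s+p-|s-p|)/2$ and $|h_a-d_p|\le2p\epsilon$. The bound $E_N\ge c_0/N$, rescaled, gives
$$\frac{c_0\,p}{32N}\le2p\epsilon+5pe^{25\omega}2^{-N},\qquad N\ge1.$$
Take $N=\lceil C_1(1+\omega)\rceil$, with an absolute constant $C_1$ so large that the last term is at most half of the left-hand side. Then $\epsilon\ge c_0/(128N)$. Since $r(p,n,M)\le\min\{1,2/\omega\}\le3/(1+\omega)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:all}]
Let $\epsilon$ be the supremum, and assume $\epsilon\le1$. The function $h(s)=\rho(\mathbf 1_{\{U<s\}})$ is a polynomial of degree at most $n$, and $|h(s)-d_p(s)|\le\epsilon s$ on $[0,1]$. Thus $h(s)/(2s)$ is a polynomial in $1-2s$, bounded by $1$ for $s\in[0,1]$, with at most $n$ sign changes. The preceding proof applies to this function with $M=n$.
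\end{proof}

\begin{proof}[Proof of Theorem \ref{th:index}(ii)]
\underline{A concentrated polynomial density.} Given $y_0\in[0,1]$, we construct a variable $Y$ on $[0,1]$ whose density is a polynomial of degree at most $M-1$ and which satisfies
\begin{equation}\label{eq:kernel}
\E|Y-y_0|\le\frac{\pi^2}{M^2}+\frac{2\pi\sqrt{y_0}}M.
\end{equation}
Let $m=\lceil M/2\rceil$, and let $\cos\theta$ be the largest zero of the Legendre polynomial $P_m$. Then $\theta\le\pi/m$ (\citet[Theorem 6.21.2]{S75}). The polynomial $J(x)=(P_m(x)/(x-\cos\theta))^2$ has degree at most $M-1$, and orthogonality gives $\int_{-1}^1(x-\cos\theta)J(x)\d x=0$.

On the unit sphere of $\R^3$, let $\mathbf e$ be the north pole and choose $\xi_0$ with $|\xi_0-\mathbf e|^2=4y_0$. Let $\xi$ have density proportional to $J(\xi\cdot\xi_0)$. Every coordinate is uniform under the surface measure, so $\E[\xi\cdot\xi_0]=\cos\theta$ and $\E|\xi-\xi_0|^2\le\theta^2$. Put $Y=|\xi-\mathbf e|^2/4=(1-\xi\cdot\mathbf e)/2$. Averaging $J(\xi\cdot\xi_0)$ over rotations about $\mathbf e$ shows that $Y$ has a polynomial density of degree at most $M-1$. The triangle inequality gives $\E[(\sqrt Y-\sqrt{y_0})^2]\le\theta^2/4\le\pi^2/M^2$, and \eqref{eq:kernel} follows.

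Write $\p(Y>y)=\sum_{j=1}^Mb_j(1-y)^j$. The density of $1-Y$ is
$$\sum_{j=1}^Mjb_jz^{j-1}=\sum_{i=0}^{M-1}(2i+1)\,\E[P_i(1-2Y)]\,P_i(2z-1).$$
Here $|P_i|\le1$ on $[-1,1]$, and the absolute values of the coefficients of $P_i(2z-1)$ sum to $P_i(3)\le6^i$. Thus $\sum_j|b_j|\le M^26^{M-1}\le24^{M-1}$.

\underline{The index.} Let
$$q=\min\Big\{\Big\lfloor\frac{n-1}M\Big\rfloor,\Big\lfloor\frac1{4p}\Big\rfloor\Big\}\ge1,\qquad y(v)=1-(1-v)^q.$$
Take $Y$ as above with $y_0=y(p)\le qp$, and let $Z=y^{-1}(Y)$. Then $\p(Z>v)=\sum_jb_j(1-v)^{qj}$. Define
$$h(s)=\E[\min\{s,1-s,Z,1-Z\}].$$
For $s<1/2$,
$$h'(s)=\p(s<Z<1-s)=\sum_jb_j\big((1-s)^{qj}-s^{qj}\big).$$
By symmetry and $h(0)=0$, we get $h=\sum_{j=1}^Mb_jh_{qj+1}$. So $h=h_a$ for weights $a$ supported in $\{q+1,2q+1,\dots,Mq+1\}\subseteq\{2,\dots,n\}$, with $\|a\|_1\le24^{M-1}$.

\underline{The axioms.} Every linear combination of the $\GD_k$ satisfies [A1]--[A4], [A6] and [A7] (\citet[Theorem 1]{HWW25}). The function $h$ is concave, which gives [A8]--[A11] (\citet[Theorem 3]{WWW20}). Since $Z$ has an almost everywhere positive density, $0<h(s)<s$ on $(0,1)$. Together with $h(0)=h(1)=0$, this gives [A5] and $\rho_a/\E<1$ on $L^1_+$. Bernoulli variables give the values $h(s)/s$, which cover $[0,1)$ because $h'(0)=1$. This proves [A12].

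\underline{The error.} Let $Z'=\min\{Z,1-Z\}$, so that $|Z'-p|\le|Z-p|$. The quantity $|\min\{s,1-s,Z'\}-d_p(s)|/s$ is at most $1$. It is at most $|Z'-p|/p$ if $s\ge p$, and it equals $(1-Z'/s)_+\le(1-Z'/p)_+$ if $s<p$. Hence
$$\err_p(a)\le\E[\min\{1,|Z-p|/p\}].$$
The function $y$ is increasing, and $y'\ge q(1-2pq)\ge q/2$ on $[0,2p]$. Therefore $\min\{1,|Z-p|/p\}\le2|Y-y_0|/(qp)$. With $u=1/(M\sqrt{qp})$, inequality \eqref{eq:kernel} gives
$$\err_p(a)\le\min\{1,\ 2\pi^2u^2+4\pi u\}\le33\min\{1,u\}.$$
Finally, $q\ge\min\{n/(4M),1/(8p)\}$, so $u\le2/\sqrt{pnM}+3/M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Lemma \ref{lem:dual} gives weights $a$ supported in $\Lambda$ with $\err_p(a)+\delta\|a\|_1\le V_p(\Lambda,\delta)\le1$. They have fewer than $\min\{n,\ell\}$ sign changes, and $\|a\|_1\le1/\delta$ if $\delta>0$. One of the two hypotheses of Theorem \ref{th:index}(i) therefore holds, and $V_p\ge c\,r(p,n,M)$. By Example \ref{ex:sym}, $p+V_p\le2p+W_p\le4W_p$.

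(ii) Apply Theorem \ref{th:index}(ii) with the integer $\lceil M/4\rceil\le\min\{\ell,n-1\}$, and let $\Lambda$ be the resulting progression. Then $\err_p(a)\le4C\,r(p,n,M)$ and
$$\delta\|a\|_1\le e^{-M}24^{M/4}\le e^{-M/5}\le5/M\le5\,r(p,n,M).$$
Lemma \ref{lem:dual} now bounds $V_p$, and $W_p\le p+V_p$.
\end{proof}

\subsection{Proof for Section \ref{sec:const}}

\begin{proof}[Proof of Theorem \ref{th:const}]
Put $M=\log(1/\delta)$. In this proof, constants do not depend on $\delta$ but may depend on the other parameters. Let $\mathcal L_R=\{s\in\mathbb C:|s|<R,\ |1-s|<R\}$. The function $\arctan((2s-1)/\sqrt3)$ maps $\mathcal L_1$ conformally onto the strip with real part in $(-\pi/6,\pi/6)$. Hence
$$\varphi(s)=\log\tan\Big(\frac\pi4+\frac32\arctan\frac{2s-1}{\sqrt3}\Big)$$
maps $\mathcal L_1$ conformally onto $\{|\im z|<\pi/2\}$, and it maps $(0,1)$ onto $\R$. Differentiation gives $\varphi'(s)=\sqrt{1-s+s^2}/(s(1-s))$. With $\kappa=2\varphi'(p)/\pi$, the claimed limit is $\beta/(p\kappa)$.

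\underline{Upper bound.} Fix $\eta\in(0,1/2)$. Let $\psi(s)$ be $\varphi(1/2+(s-1/2)/(1+\eta))$ minus its value at $s=p$. For some $R\in(1,2)$, the function $\psi$ is holomorphic near $\overline{\mathcal L_R}$, with $|\im\psi|<\pi/2$. On $[0,1]$ it is real, and it vanishes only at $p$.

The function $d_p(s)/(s(1-s))$ is symmetric about $1/2$ and smooth on $[0,1]$ except at $p$ and $1-p$. At $p$, its derivative jumps by $-1/(p(1-p))$. By approximating a narrow bump at $p$, choose a real polynomial $Q$ with
$$Q(p)=\frac1{2p(1-p)\psi'(p)},\qquad(1-s)\big(|Q(s)|+|Q(1-s)|\big)\le\frac{1+\eta}{2p\psi'(p)}\quad\text{on }[0,1].$$
Then
$$\frac{d_p(s)}{s(1-s)}+Q(s)|\psi(s)|+Q(1-s)|\psi(1-s)|$$
is symmetric and continuously differentiable on $[0,1]$. By Jackson's theorem, it is within $o(1/M)$ of a symmetric polynomial $P$ of degree at most $M/10$. Since $|2s-1|\le4$ on $\overline{\mathcal L_R}$, the Bernstein--Walsh inequality gives $|P|\le C9^{M/10}\le Ce^{M/2}$ there.

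Let $\Phi$ be a minimizer in \eqref{eq:beta}, chosen real on $\R$. The Phragm\'en--Lindel\"of principle gives $|\Phi(z)|\le C(1+|z|)e^{|\im z|}$. Set $t=2(1-\eta)M/\pi$ and
$$H(s)=s(1-s)\Big(P(s)-Q(s)\frac{\Phi(t\psi(s))}t-Q(1-s)\frac{\Phi(t\psi(1-s))}t\Big).$$
Then
\begin{equation}\label{eq:H}
\sup_{0<s\le1}\frac{|H(s)-d_p(s)|}s\le\frac{(1+\eta)\beta}{2p\psi'(p)t}+o(1/M),\qquad\max_{\overline{\mathcal L_R}}|H|\le Ce^{(1-\eta)M}.
\end{equation}
The boundary of $\mathcal L_R$ consists of an arc of $|\zeta|=R$ and its image under $\zeta\mapsto1-\zeta$. Since $H(s)=H(1-s)$, Cauchy's formula gives $H(s)=A(s)+A(1-s)$, where $A$ is the Cauchy integral of $H$ over the first arc. Thus $A(s)=\sum_kA_ks^k$ for $|s|<R$, with real coefficients satisfying $|A_k|\le CR^{-k}e^{(1-\eta)M}$. As $H(0)=0$, we obtain $H=\sum_{k\ge2}a_kh_k$ with $a_k=-kA_k$, and $\delta\sum_k|a_k|\le Ce^{-\eta M}$. By \eqref{eq:mix} and \eqref{eq:H},
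$$V_p(\Lambda_\infty,\delta)\le\frac{(1+\eta)\beta}{p\psi'(p)t}+o(1/M).$$
Letting $\delta\downarrow0$ and then $\eta\downarrow0$ gives $\limsup M\,V_p(\Lambda_\infty,\delta)\le\beta/(p\kappa)$.

\underline{Reduction to finitely many orders.} Let $v=\lim_nV_p(\{2,\dots,n\},\delta)$. Taking weak limits of nearly optimal pairs in \eqref{eq:mix}, we find two probability measures on $[0,1]$ whose difference $\sigma$ satisfies $\int f\d\sigma=v$ and $|\int g_k\d\sigma|\le\delta$ for all $k$. Since $g_k\to\mathbf 1_{\{0\}}$ boundedly, $|\sigma(\{0\})|\le\delta$. Moving the mass of both measures at $0$ to $1$ changes each of these integrals by at most $\delta$. Hence $v\le V_p(\Lambda_\infty,2\delta)+\delta$.

\underline{Lower bound.} Apply Lemma \ref{lem:dual} to $\{2,\dots,n\}$ with $n$ large, and let $b$ be the midpoint of the range of $f-\sum_ka_kg_k$. Then $\|a\|_1\le1/\delta$ and $|b|\le1$. Now put $H(s)=h_a(s)+bs$. It satisfies
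$$|H(s)-d_p(s)|\le\epsilon s\quad\text{on }[0,1],\qquad\text{where}\quad2\epsilon\le V_p(\Lambda_\infty,2\delta)+2\delta.$$
The upper bound gives $\epsilon=O(1/M)$. Also $|H|\le Ce^M$ on $\overline{\mathcal L_1}$, because $|h_k|\le3/2$ there.

Consider $(H(s)-p)/(s-p+i/M)$ on the upper half of $\mathcal L_1$. It is bounded by $C$ on $[0,1]$ and by $Ce^M$ on the rest of the boundary, whose harmonic measure is $(2/\pi)\im\varphi$. The two-constants theorem and conjugation give
$$|H(s)-p|\le C\Big(|s-p|+\frac1M\Big)\exp\Big(\frac{2M}\pi|\im\varphi(s)|\Big),\qquad s\in\mathcal L_1.$$
Define
$$\Phi_\delta(z)=z-2\kappa M\Big(H\Big(p+\frac z{\kappa M}\Big)-p\Big).$$
As $\delta\downarrow0$, these functions are bounded on each compact set, and every locally uniform limit is bounded by $C(1+|z|)e^{|\im z|}$. For fixed real $x$ and small $\delta$,
$$\big|\Phi_\delta(x)-|x|\big|\le2\kappa M\epsilon\Big(p+\frac x{\kappa M}\Big).$$
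Montel's theorem and \eqref{eq:beta} give $\beta\le p\kappa\liminf2M\epsilon$. Thus $\liminf M\,V_p(\Lambda_\infty,2\delta)\ge\beta/(p\kappa)$. Since $\log(1/(2\delta))/M\to1$, the proof is complete.
\end{proof}

\end{document}
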